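# Orthogonal Paths and the Vanishing Expressivity of Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the theorem of Mhiri et al. relating the variance of a Fourier coefficient of a quantum model to the redundancy of its frequency. We expand the circuit in traceless eigenoperators of the encoding layers. When the trainable layers are independent 2-designs, the terms of this expansion are uncorrelated and have equal variance, so it only remains to count them. The argument treats any number of layers at once, without recursion or approximation. It makes the known multi-layer formula exact and corrects its zero-frequency term. The same expansion gives the variance bounds for approximate 2-designs and for brickwise circuits.

## 1 Introduction

Parameterized quantum circuits are among the most studied models in quantum machine learning. When the data enter through Hamiltonian evolutions, the output of such a circuit is a finite Fourier series whose frequencies are fixed by the encoding [2]. How useful a frequency is depends on how much its coefficient varies with the trainable parameters.

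The main theorem of Mhiri, Monbroussou, Herrero-González, Thabet, Kashefi and Landman [1] quantifies this variation for trainable layers forming independent 2-designs. The variance of a coefficient is then governed by the *redundancy* of its frequency, which counts the ways in which the encoding generates it. This is Theorem 1 of [1], made formal for one layer in their Theorem 5 and for $L$ layers in their Theorem 6. Its consequence, their Corollary 1, is *vanishing expressivity*: for bounded observables, all the variances are exponentially small in the number of qubits.

The proof in [1] expands a coefficient in the matrix entries of the trainable unitaries. Its second moment is a sum over four multi-indices, to which the Weingarten formula is applied layer by layer. This produces two recursions in $L$. The second one couples different frequencies and is put in closed form after an approximation.

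Here we remove that calculation. The cross terms responsible for it all come from the identity operator, which every layer fixes and which adds only a constant to the model. We subtract it before expanding. A centered Fourier coefficient then becomes a sum of orthogonal random variables of equal norm, and the theorem follows from Pythagoras' identity. The complete proof consists of Lemma 1 and Appendix B.1.

Section 2 fixes the notation. Section 3 states the main theorem and its two companions, and Section 4 compares our formula with those printed in [1]. Section 5 concludes, and the appendices contain the proofs.

### Related Work

Barthe and Pérez-Salinas [3] described the frequency content of the output *state* of a Haar random reuploading circuit through convolutions of the encoding spectra. After [1], Wang et al. [4, Lemma 7] proved that distinct Fourier coefficients are uncorrelated under the 2-design assumption, a fact that we recover. For the multi-layer variances they refer to [1, Theorem 6]. They also sharpen the bounds for approximate designs. Campbell et al. [5] compare the prediction of [1] with circuits of finite depth, and Paul et al. [6] compute redundancies by generating functions. To our knowledge, the recursion of [1] is the only earlier derivation of the multi-layer variance.

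Both of our ingredients are known in other settings. Lemma 1 is Schur orthogonality for the action of the unitary group on traceless matrices, which is basic to the theory of 2-designs [7]. Such relations give the variance of the loss in the representation-theoretic treatment of barren plateaus [8–10]. The idea of expanding a random circuit into orthogonal operator paths comes from the analysis of Pauli paths in classical simulation [11, 12]. Our contribution is to take the paths in traceless eigenbases of the encoding, so that each path has a single frequency and all paths have the same weight.

## 2 Framework

### 2.1 Quantum Fourier model

We work with $n\ge1$ qubits and put $d=2^n$ and $q=d^2-1$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$ and the Schatten norms $\|\cdot\|_p$. A calligraphic letter denotes conjugation by the corresponding unitary, as in $\mathcal WA=WAW^\dagger$.

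Fix a Hermitian observable $O$, the state $\rho=|0\rangle\langle0|$, and encoding layers $S_l(x)=e^{-ixH_l}$ with Hermitian $H_1,\dots,H_L$. The model with trainable unitaries $W_1,\dots,W_{L+1}$ is

$$
f(x)=\big\langle O,\ \mathcal W_{L+1}\,\mathcal S_L(x)\,\mathcal W_L\cdots\mathcal S_1(x)\,\mathcal W_1\,\rho\big\rangle=\sum_{\omega\in\Omega}c_\omega e^{i\omega x},\qquad x\in\mathbb R. \tag{1}
$$

Let $\lambda^l_1,\dots,\lambda^l_d$ be the eigenvalues of $H_l$, listed with multiplicity. For a pair $(j,k)\in\{1,\dots,d\}^2$, put $\omega_l(j,k)=\lambda^l_j-\lambda^l_k$. The pair is *diagonal* if $j=k$.

**Definition 1 (Frequency generator and reduced generator).** A *path* is a sequence $a=(a_1,\dots,a_L)$ of pairs. Its frequency is $\sum_l\omega_l(a_l)$, and $\Omega$ is the set of these frequencies. As in [1], $R(\omega)$ is the set of paths of frequency $\omega$, the *redundancy* is $|R(\omega)|$, and the normalized redundancy is $|\widetilde R(\omega)|=|R(\omega)|/d^{2L}$. The *reduced generator* is

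$$
R^\circ(\omega)=\{a\in R(\omega):\ a_l\neq(d,d)\text{ for all }l\}.
$$

The omitted pair accounts for the identity operator. We write $A^\circ=A-\operatorname{Tr}(A)I/d$ for the traceless part of $A$, so that

$$
\|\rho^\circ\|_2^2=\frac{d-1}{d},\qquad \|O^\circ\|_2^2=d\alpha,\qquad\text{where }\ \alpha:=\frac{d\|O\|_2^2-\operatorname{Tr}(O)^2}{d^2}. \tag{2}
$$

### 2.2 Distribution of the trainable layers

A random unitary $W$ is a *2-design* if the map

$$
\mathcal A=\mathbb E[\mathcal W\otimes\mathcal W]-\mathbb E_{\rm Haar}[\mathcal W\otimes\mathcal W]
$$

is zero. Following [1], an *$\varepsilon$-approximate 2-design* can be defined in three senses:

- *Spectral:* the operator norm of $\mathcal A$ with respect to $\|\cdot\|_2$ is at most $\varepsilon$.
- *Monomial:* every entry of $\mathcal A$ in the basis of matrix units has modulus at most $\varepsilon/d^2$.
- *Diamond:* $\|\mathcal A\|_\diamond\le\varepsilon$.

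For complex random variables, we use $\operatorname{Cov}[c,c']=\mathbb E[(c-\mathbb Ec)\overline{(c'-\mathbb Ec')}]$ and $\operatorname{Var}[c]=\operatorname{Cov}[c,c]$.

## 3 Main Results

### 3.1 Global 2-design layers

**Theorem 1 (Fourier coefficient variance with 2-design layers).** *Consider the model (1) with any $L\ge1$ and any encoding Hamiltonians. If $W_1,\dots,W_{L+1}$ are independent 2-designs, then for every $\omega\in\Omega$,*

$$
\mathbb E[c_\omega]=\frac{\operatorname{Tr}O}{d}\,\delta_{\omega,0},\qquad
\operatorname{Var}[c_\omega]=\frac{\alpha}{d+1}\cdot\frac{|R^\circ(\omega)|}{(d^2-1)^L}. \tag{3}
$$

*Coefficients of distinct frequencies are uncorrelated. In particular, for $L=1$,*

$$
\operatorname{Var}[c_\omega]=\frac{d\|O\|_2^2-\operatorname{Tr}(O)^2}{d(d^2-1)}\cdot\frac{|R(\omega)|-\delta_{\omega,0}}{d(d+1)}. \tag{4}
$$

There are $q^L$ reduced paths. Hence the variances always add up to $\alpha/(d+1)$, and the encoding decides only how this total is shared among the frequencies. The proof is in Appendix B.1. In terms of the ordinary redundancy, the theorem reads as follows.

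**Corollary 1 (Variance is proportional to redundancy).** *Under the assumptions of Theorem 1, for every $\omega\in\Omega$,*

$$
\Big(\frac d{d+1}\Big)^{L}\frac{\alpha|\widetilde R(\omega)|}{d+1}\ \le\ \operatorname{Var}[c_\omega]\ \le\ \Big(\frac{d^2}{d^2-1}\Big)^{L}\frac{\alpha|\widetilde R(\omega)|}{d+1}.
$$

Thus $\operatorname{Var}[c_\omega]\in\Theta(\alpha|\widetilde R(\omega)|/d)$ for every fixed $L$, and uniformly for $L=\mathcal O(d)$. The upper estimate, which is Corollary 1 of [1], is uniform for $L=\mathcal O(d^2)$. This last range cannot be enlarged. If no $H_l$ is scalar, the paths of largest frequency contain no diagonal pair, and the upper inequality is an equality there. The corollary is proved in Appendix B.2.

### 3.2 Approximate 2-design layers

We now take $L=1$. As in [1], the eigenbasis of $H_1$ is absorbed into the trainable layers before the design assumption is made, so $H_1$ is diagonal.

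**Theorem 2 (Variance with approximate 2-design layers).** *Let $W_1,W_2$ be independent $\varepsilon$-approximate 2-designs and let $\omega\in\Omega$. Put*

$$
N=|R(\omega)|,\qquad g=\frac1{d(d+1)},\qquad C_1=\frac{d\alpha}{q},\qquad C_2=\frac1{d^2}\Big(\sum_{j,k}|O_{jk}|\Big)^2 .
$$

*Then $\operatorname{Var}[c_\omega]$ exceeds the value (4) by at most*

$$
\begin{aligned}
&(C_1+g\|O\|_2^2)\sqrt N\,\varepsilon+\|O\|_2^2\,\varepsilon^2&&\text{in the spectral sense},\\
&(C_1/d^2+gC_2)N\varepsilon+C_2N^2\varepsilon^2/d^2&&\text{in the monomial sense},\\
&(C_1+g\|O\|_\infty^2N)\,\varepsilon+\|O\|_1^2\,\varepsilon^2&&\text{in the diamond sense}.
\end{aligned}
$$

These are the bounds of [1, Theorem 7], the formal version of their Theorem 2, without a factor $N$ in the last spectral term. The proof in Appendix B.3 keeps the perturbation strategy of [1], which builds on [13]. We include it to show that the traceless expansion covers this case too, including $\omega=0$.

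### 3.3 Local 2-design blocks

Finally, consider the brickwise circuit of [1, Fig. 4], again with $L=1$. The qubits are divided into cells of $m$ qubits, with one encoding block on each cell. The unitaries $W_1$ and $W_2$ are brickwise circuits of independent $m$-qubit 2-designs, and the two rows of bricks adjacent to the encoding are aligned with the cells.

The observable is $O=\hat O\otimes I$, with $\hat O$ acting on $m$ qubits. Let $K$ be the number of encoding blocks in its backward light cone. Let $R_E(\omega)$ be their frequency generator, whose paths have one pair for each of these blocks.

**Theorem 3 (Variance with local 2-design blocks).** *With $D=2^m$, for every $\omega\in\Omega$,*

$$
\operatorname{Var}[c_\omega]\le\alpha\,\frac{D^3}{(D^2-1)^2}\,\frac{|R_E(\omega)|^2}{D^{2K}}. \tag{5}
$$

*In particular:*

1. *If $\|\hat O\|_2^2\le D$, then $\operatorname{Var}[c_\omega]\le\big(\frac{D}{D^2-1}\big)^{2K}|R_E(\omega)|^2$.*
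2. *If $\hat O$ is a projector of rank $r$, then $\operatorname{Var}[c_\omega]\le\big(\frac{D}{D^2-1}\big)^{2K}\big(\frac rD\big)^2|R_E(\omega)|^2$.*

In the setting of [1], the light cone gains one block per row, so $K$ is the depth $L_2$ of $W_2$. The two bounds are then those of [1, Theorem 3], divided by $4^{L_2}$. The proof, in Appendix B.4, averages over only two rows of bricks.

## 4 Discussing the variance formula

### 4.1 The zero frequency

For $\omega\ne0$, Eq. (4) is exactly the formula of [1, Theorem 5]. At $\omega=0$, the printed formula subtracts $\alpha/q$, whereas (4) subtracts $\alpha/((d+1)q)$.

One qubit shows that a correction is needed. Take $O=\sigma_z$ and $H_1=\sigma_z/2$, so that $\alpha=1$ and $|R(0)|=2$. The printed formula gives the negative variance $-1/9$. For Haar layers, $c_0$ is the product of the $z$-coordinates of two independent uniform unit vectors in $\mathbb R^3$. Its variance is $1/9$, as (4) predicts.

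The discrepancy is only a dropped term. The quantity $A_2^1(\omega)$ in the proof of [1] contains $\delta_{\omega,0}/(d+1)$, and restoring it gives (4). The zero-frequency term of their informal Theorem 1 should be corrected accordingly.

### 4.2 The multi-layer formula

For $L\ge2$, Theorem 6 of [1] states $\operatorname{Var}[c_\omega]\simeq V(\omega)$, with no error estimate. In our notation,

$$
V(\omega)=\frac{\alpha}{d+1}\left[\frac{|R_1^L(\omega)|-|R_2^L(\omega)|}{q^L}+(d+1)\sum_{j=3}^L\frac{|R_j^L(\omega)|}{q^{L-j+3}}-\frac{\delta_{\omega,0}}{d-1}\right], \tag{6}
$$

where $R_j^L$ is the frequency generator of the layers $j,\dots,L$. The exact formula (3) replaces (6), and it also yields (6) with an explicit error.

**Corollary 2 (Accuracy of the approximate formula).** *Under the assumptions of Theorem 1, with $L\ge2$ and $\kappa=d^2/q$,*

$$
\sum_{\omega\in\Omega}\big|V(\omega)-\operatorname{Var}[c_\omega]\big|\le\frac{\alpha}{d+1}\Big(\frac{d}{d-1}\,\kappa^{L-1}-1\Big).
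$$

For $L\le d^2$, this is a fraction $\mathcal O(1/d+L/d^2)$ of the total variance. The proof is in Appendix B.2.

The symbol $\simeq$ cannot be read as a small relative error at each frequency. To see this, let the $dL$ eigenvalues be linearly independent over $\mathbb Q$ and take $\omega=\lambda_1^L-\lambda_2^L$. Then $|R^\circ(\omega)|/q^L=(d-1)^{L-1}/q^L$ has order $d^{-L-1}$. The term $j=L$ in the bracket of (6) alone has order $d^{-5}$, and the other terms are nonnegative. For fixed $L\ge5$, the ratio of (6) to (3) is therefore unbounded.

### 4.3 Limitations of the framework

Theorem 1 and its proof are unchanged for vector inputs whose Hamiltonians commute within each layer, with $\lambda^l_j$ read as a vector of joint eigenvalues. Noncommuting encodings are not covered. The proof uses independence of the trainable layers, so it does not apply when they share parameters. As in [1], all statements concern random parameters and give no guarantee about a trained model.

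## 5 Conclusion

Once the identity is removed, each path through the encoding spectra contributes the same amount of variance, and different paths are uncorrelated. This explains why redundancy controls the Fourier coefficients. It also reduces the main theorem of [1], for any number of layers, to one orthogonality relation and a count.

## References

[1] H. Mhiri, L. Monbroussou, M. Herrero-González, S. Thabet, E. Kashefi and J. Landman. "Constrained and vanishing expressivity of quantum Fourier models". Quantum 9, 1847 (2025). arXiv:2403.09417. Theorem numbers refer to the published version.

[2] M. Schuld, R. Sweke and J. J. Meyer. "Effect of data encoding on the expressive power of variational quantum-machine-learning models". Phys. Rev. A 103, 032430 (2021).

[3] A. Barthe and A. Pérez-Salinas. "Gradients and frequency profiles of quantum re-uploading models". Quantum 8, 1523 (2024).

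[4] L. Wang, A. Lisser, S. Sreekumar and Z. Toffano. "Fourier symmetrization for geometric quantum machine learning" (2026). arXiv:2610.01874.

[5] K. J. S. Campbell, L. Del Debbio and P. Wallden. "Circuit harmonic matrices: a spectral framework for quantum machine learning" (2026). arXiv:2604.04292.

[6] F. Paul, B. Jeevanesan and P. Jung. "Asymptotics for frequency redundancies in quantum machine learning models" (2026). arXiv:2609.21916.

[7] D. Gross, K. Audenaert and J. Eisert. "Evenly distributed unitaries: on the structure of unitary designs". J. Math. Phys. 48, 052104 (2007).

[8] E. Fontana et al. "Characterizing barren plateaus in quantum ansätze with the adjoint representation". Nat. Commun. 15, 7171 (2024).

[9] M. Ragone et al. "A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits". Nat. Commun. 15, 7172 (2024).

[10] P. Alcântara, L. Morais and R. Chaves. "A representation-theoretic framework for characterizing barren plateaus" (2026). arXiv:2609.04462.

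[11] D. Aharonov, X. Gao, Z. Landau, Y. Liu and U. Vazirani. "A polynomial-time classical algorithm for noisy random circuit sampling". STOC 2023. arXiv:2211.03999.

[12] A. Angrisani et al. "Classically estimating observables of noiseless quantum circuits" (2024). arXiv:2409.01706.

[13] Z. Holmes, K. Sharma, M. Cerezo and P. J. Coles. "Connecting ansatz expressibility to gradient magnitudes and barren plateaus". PRX Quantum 3, 010313 (2022).

[14] A. A. Mele. "Introduction to Haar measure tools in quantum information: a beginner's tutorial". Quantum 8, 1340 (2024).

## A Appendix: Preliminaries

We use one textbook fact [14]: an operator on $\mathbb C^d\otimes\mathbb C^d$ that commutes with $U\otimes U$ for every unitary $U$ is a linear combination of the identity and the swap $F$. Recall that $\operatorname{Tr}[F(A\otimes B)]=\operatorname{Tr}(AB)$.

**Lemma 1 (Schur orthogonality).** *If $W$ is a 2-design on $\mathbb C^d$ and $A,B,A',B'$ are traceless, then*

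$$
\mathbb E\langle A,\mathcal WB\rangle=0,\qquad
\mathbb E\Big[\langle A,\mathcal WB\rangle\,\overline{\langle A',\mathcal WB'\rangle}\Big]=\frac{\langle A,A'\rangle\langle B',B\rangle}{d^2-1}.
$$

*Proof.* Both expectations are determined by $\mathbb E[\mathcal W\otimes\mathcal W]$, so we may take $W$ Haar random. The matrix $\mathbb E[\mathcal WB]$ is traceless and commutes with every unitary, hence is zero.

Likewise, $G=\mathbb E[\mathcal WB\otimes\mathcal WB'^\dagger]$ commutes with every $U\otimes U$, so $G=sI+tF$. The traces of $G$ and $FG$ give

$$
sd^2+td=0,\qquad sd+td^2=\langle B',B\rangle,
$$

and so $t=\langle B',B\rangle/(d^2-1)$. Since $A$ is traceless, the second expectation is $\operatorname{Tr}[(A^\dagger\otimes A')G]=t\langle A,A'\rangle$. ∎

## B Appendix: Proofs

### B.1 Variance with 2-design layers

*Proof of Theorem 1.* For each layer $l$, work in an orthonormal eigenbasis $|1\rangle,\dots,|d\rangle$ of $H_l$. Put $E^l_{(j,k)}=|k\rangle\langle j|$ for $j\ne k$, and let $E^l_{(1,1)},\dots,E^l_{(d-1,d-1)}$ be any orthonormal basis of the traceless diagonal matrices. The $E^l_e$ with $e\neq(d,d)$ form an orthonormal basis of the traceless matrices, and

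$$
\mathcal S_l(x)E^l_e=e^{i\omega_l(e)x}E^l_e .
$$

Every conjugation fixes $I$ and preserves traceless matrices. Replacing $O$ and $\rho$ by $O^\circ$ and $\rho^\circ$ in (1) therefore just subtracts $\operatorname{Tr}(O)/d$. Expanding in the basis $E^l$ at each encoding layer gives

$$
c_\omega-\frac{\operatorname{Tr}O}{d}\delta_{\omega,0}=\sum_{a\in R^\circ(\omega)}X_a, \tag{B1}
$$

where

$$
X_a=\langle O^\circ,\mathcal W_{L+1}E^L_{a_L}\rangle\ \prod_{l=2}^L\langle E^l_{a_l},\mathcal W_lE^{l-1}_{a_{l-1}}\rangle\ \langle E^1_{a_1},\mathcal W_1\rho^\circ\rangle .
$$

The $L+1$ factors involve independent unitaries. Applying Lemma 1 to each of them and using (2), we get $\mathbb E[X_a]=0$ and, for any two reduced paths $a,b$,

$$
\mathbb E[X_a\overline{X_b}]=\frac{\|O^\circ\|_2^2\,\|\rho^\circ\|_2^2}{q^{L+1}}\,\delta_{a,b}=\frac{\alpha}{(d+1)q^L}\,\delta_{a,b}.
$$

Summing over $a\in R^\circ(\omega)$ and $b\in R^\circ(\omega')$ gives the variance (3) if $\omega=\omega'$, and zero covariance otherwise. For $L=1$, we have $|R^\circ(\omega)|=|R(\omega)|-\delta_{\omega,0}$, which gives (4). ∎

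### B.2 Reduced and ordinary redundancies

*Proof of Corollary 1.* Group the paths by the positions and values of their non-diagonal pairs. All paths in a group have the same frequency. A group with $k$ diagonal positions has $d^k$ paths, of which $(d-1)^k$ are reduced. Hence

$$
(1-1/d)^L|R(\omega)|\le|R^\circ(\omega)|\le|R(\omega)|.
$$

Substituting in (3) proves the claim. ∎

*Proof of Corollary 2.* We compare the bracket in (6) with $|R^\circ(\omega)|/q^L$. The difference $|R_1^L(\omega)|-|R_2^L(\omega)|$ counts the paths of $R(\omega)$ with $a_1\ne(d,d)$, so it is at least $|R^\circ(\omega)|$. The excess of the first term, summed over $\omega$, is therefore

$$
\frac{q\,d^{2(L-1)}-q^L}{q^L}=\kappa^{L-1}-1.
$$

Since $\sum_\omega|R_j^L(\omega)|=d^{2(L-j+1)}$ and $\kappa-1=1/q$, the second term sums to

$$
\frac{d+1}{q^2}\sum_{i=1}^{L-2}\kappa^i\le\frac{\kappa^{L-1}-1}{d-1}.
$$

The third term contributes $1/(d-1)$ in absolute value. These three bounds add up to $\frac d{d-1}\kappa^{L-1}-1$. ∎

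### B.3 Variance with approximate 2-design layers

*Proof of Theorem 2.* Let $\mathcal A_1,\mathcal A_2$ be the maps of Section 2.2 for $W_1,W_2$. Put $Y_1=\mathcal A_1(\rho\otimes\rho)$ and $Y_2=\mathcal A_2^*(O\otimes O)$, where $*$ is the adjoint. Both are traceless. For $a,b\in R^\circ(\omega)$, put $E_{ab}=E^1_a\otimes(E^1_b)^\dagger$, and let $\Pi$ be the orthogonal projection onto the span of these orthonormal matrices.

The identity (B1) holds for arbitrary $W_1,W_2$. Split the second moment of each layer into its Haar value, given by Lemma 1, and a remainder. Independence gives

$$
\mathbb E[X_a\overline{X_b}]=\big(C_1\delta_{a,b}+\langle Y_2,E_{ab}\rangle\big)\big(g\,\delta_{a,b}+\langle E_{ab},Y_1\rangle\big).
$$

The variance of $c_\omega$ is at most the mean square of (B1). With $F_\omega=\sum_aE_{aa}$, this reads

$$
\operatorname{Var}[c_\omega]\le gC_1|R^\circ(\omega)|+C_1\langle F_\omega,Y_1\rangle+g\langle Y_2,F_\omega\rangle+\langle Y_2,\Pi Y_1\rangle .
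$$

The first term is (4). Since $Y_1,Y_2$ are traceless, we may add $\delta_{\omega,0}\,I\otimes I/d$ to $F_\omega$. The sum of $E\otimes E^\dagger$ over an orthonormal basis of a subspace does not depend on the basis, so $F_\omega$ becomes

$$
\sum_{(j,k)\in R(\omega)}|k\rangle\langle j|\otimes|j\rangle\langle k|.
$$

This is a partial permutation matrix with $N$ ones. Its Schatten norms of order $1,2,\infty$ are $N,\sqrt N,1$.

*Spectral sense.* We have $\|Y_1\|_2\le\varepsilon$ and $\|Y_2\|_2\le\|O\|_2^2\,\varepsilon$. The Cauchy–Schwarz inequality gives the bound.

*Monomial sense.* The entries of $Y_1$ and $Y_2$ have modulus at most $\varepsilon/d^2$ and $C_2\varepsilon$, respectively, which bounds the two middle terms. The range of $\Pi$ lies in the span of $N^2$ matrix units. Hence $\|\Pi Y_1\|_2\le N\varepsilon/d^2$ and $\|\Pi Y_2\|_2\le NC_2\varepsilon$, which bounds the last term.

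*Diamond sense.* We have $\|Y_1\|_1\le\varepsilon$ and, by duality, $\|Y_2\|_\infty\le\|O\|_\infty^2\varepsilon$. Moreover, $\Pi=P_\omega\otimes P_{-\omega}$, where

$$
P_\omega A=\lim_{t\to\infty}\frac1t\int_0^te^{-i\omega x}\,\mathcal S_1(x)A^\circ\,dx .
$$

The map $A\mapsto A^\circ$ is a difference of two channels, so $\|P_{\pm\omega}\|_\diamond\le2$ and $\|\Pi Y_1\|_1\le4\varepsilon$. By Hölder's inequality, the excess over (4) is at most

$$
(C_1+g\|O\|_\infty^2N)\varepsilon+4\|O\|_\infty^2\varepsilon^2 .
$$

Apply this to $O-\mu I$, where $\mu$ is the midpoint of the extreme eigenvalues of $O$. The variance and $\alpha$ are unchanged, and $\|O-\mu I\|_\infty\le\min(\|O\|_\infty,\|O\|_1/2)$. This gives the stated bound. ∎

### B.4 Variance with local 2-design blocks

*Proof of Theorem 3.* Put $p=D^2-1$. Let $V$ and $V'$ be the tensor products of the $K$ bricks just before and just after the encoding blocks of the light cone. Condition on all other bricks. On these $K$ cells,

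$$
f(x)=\langle O',\mathcal V'\mathcal S(x)\mathcal V\tau\rangle,
$$

where $S(x)$ is their encoding, $\tau$ is a fixed density matrix, and $O'$ is a fixed unitary conjugate of $\hat O\otimes I$.

On each cell, take the basis of Appendix B.1 and complete it with $E_{(D,D)}=I/\sqrt D$. Let $E_a$ be the tensor products of these matrices, and call $\{i:a_i\ne(D,D)\}$ the *support* of $a$. Then

$$
c_\omega=\sum_{a\in R_E(\omega)}\langle O',\mathcal V'E_a\rangle\langle E_a,\mathcal V\tau\rangle .
$$

The path with empty support contributes the constant $\delta_{\omega,0}\operatorname{Tr}(O)/d$.

The entry $\langle E_a,\mathcal VE_b\rangle$ vanishes unless $a$ and $b$ have the same support $T$. By Lemma 1 on each cell, the remaining entries are mutually orthogonal random variables with mean square $p^{-|T|}$. The same holds for $\mathcal V'$, which is independent of $\mathcal V$. Write $A_T$ for the projection of a matrix $A$ onto the span of the $E_a$ of support $T$, and $N_T$ for the number of paths in $R_E(\omega)$ of support $T$. We obtain

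$$
\mathbb E_{V,V'}\Big|c_\omega-\frac{\operatorname{Tr}O}{d}\delta_{\omega,0}\Big|^2=\sum_{T\ne\varnothing}N_T\,\frac{\|O'_T\|_2^2\,\|\tau_T\|_2^2}{p^{2|T|}}. \tag{B2}
$$

With $t=|T|$, we have three elementary facts.

1. $\sum_{T\ne\varnothing}\|O'_T\|_2^2=D^K\alpha$, since this is the squared norm of the traceless part of $O'$.
2. $\|\tau_T\|_2^2\le D^{t-K}$, since $\tau_T$ is also an orthogonal projection of $(\operatorname{Tr}_{T^c}\tau)\otimes I/D^{K-t}$.
3. $N_TD^{K-t}\le|R_E(\omega)|$, since the pairs outside $T$ can be replaced by arbitrary diagonal pairs without changing the frequency. As $N_T$ is an integer, $N_T\le N_T^2\le D^{2(t-K)}|R_E(\omega)|^2$.

Hence (B2) is at most

$$
\alpha\,\frac{|R_E(\omega)|^2}{D^{2K}}\ \max_{1\le t\le K}\Big(\frac{D^3}{p^2}\Big)^t .
$$

Since $D^3\le p^2$ for $D\ge2$, the maximum is at $t=1$. The bound does not depend on the other bricks, so averaging over them proves (5).

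If $\|\hat O\|_2^2\le D$, then $\alpha D^3/p^2\le1$, and the first case follows from $1/D\le D/p$. If $\hat O$ is a projector of rank $r$, then $\alpha\le r/D\le r^2/D$. Therefore

$$
\alpha\,\frac{D^3}{p^2}\le\Big(\frac rD\Big)^2\Big(\frac{D^2}{p}\Big)^2\le\Big(\frac rD\Big)^2\Big(\frac{D^2}{p}\Big)^{2K},
$$

which gives the second case. ∎
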